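# The Least Signal Loss at Long Transmission Delays in Passive Compartmental Networks

Claude

*Autonomous unpublished manuscript*

The projective clustering network PART-D assumes that a delayed signal is exponentially attenuated, an assumption supported by a calculation for an infinite uniform cable. We ask whether another geometry can delay a signal more cheaply. We consider all finite linear compartmental networks with symmetric coupling and membrane time constants at most 1, including branched, tapered, and looped ones. We prove that as $\tau\to\infty$, the supremum of the impulse responses that peak at time $\tau$, measured relative to the geometric mean of the two input resistances, is asymptotic to $\sqrt{e/(\pi\tau)}\,e^{-2\tau}$. This is exactly $e$ times the value for the infinite cable. It is asymptotically attained by a uniform chain with a matched compartment at each end. When the response is normalized by input capacitances instead, the constant is multiplied by $e/4$, and it is asymptotically attained by a chain that ends in a neck and a head. The proof also gives an asymptotically sharp three-term upper bound for the logarithmic time derivative of the heat flow of a finite reversible Markov chain.

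## 1 Introduction

A synaptic potential that reaches the soma late usually reaches it small. Since the work of Rall (1967), its time to peak and its amplitude have both been read as signs of how far it has traveled. A dendritic tree, however, has many ways to make a signal late. It can be long, it can narrow, or it can load the signal with side branches. Gap junctions add loops. Do all of these ways cost the same in amplitude, and if not, which is the cheapest?

This question matters for the clustering network PART-D of Wu, Zivari-Piran, Hunter, and Milton (2011). Its predecessor PART (Cao & Wu, 2002) uses hidden neurons to block the input components that do not match a stored template. PART-D delays those components instead and relies on transmission loss to suppress them. To support the loss law, Wu et al. eliminated distance from the impulse response of an infinite uniform cable. They found that a signal peaking after $\tau$ time constants has amplitude proportional to $\tau^{-1/2}e^{-2\tau}$. Leakage alone explains only one factor $e^{-\tau}$. If the rest were an accident of the uniform cable, a suitably shaped pathway could deliver late signals much larger than this formula predicts.

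Here we show that no linear passive network with symmetric coupling can do so, once amplitude is measured relative to the input resistances. The exponent 2 and the factor $\tau^{-1/2}$ are both forced. Geometry can improve the constant, and at long delays the best possible improvement is a factor of $e$. We also exhibit networks that asymptotically achieve it.

Section 2 reviews the loss law and related work. Section 3 introduces the class of networks. In section 4, we state the results and prove the upper bounds, and in section 5, we construct the optimal networks. Section 6 returns to PART-D.

## 2 Delay and Signal Loss in Neural Pathways

**2.1 PART-D Pathways.** In PART-D, the signal from input neuron $i$ to cluster neuron $j$ has an adaptive delay $\tau_{ij}$. This delay settles to 0 for a matching component and to a constant $E>0$ for a mismatching one. The signal is multiplied by $e^{-\alpha\tau_{ij}}$, where the rate $\alpha$ is a parameter of the model. Selective signaling therefore needs an upper bound on the amplitude of a signal with a given delay.

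**2.2 The Uniform Cable.** In normalized units, the response of an infinite cable at distance $x$ from a unit charge is $(4\pi t)^{-1/2}\exp(-t-x^2/4t)$. It peaks at the time $\tau$ for which $x^2=4\tau^2+2\tau$, with height $e^{-1/2}(4\pi\tau)^{-1/2}e^{-2\tau}$ (Wu et al., 2011, appendix A). The input resistance is $1/2$, so the height relative to the input resistance is

$$a_{\rm cable}(\tau)=\frac{e^{-2\tau}}{\sqrt{e\pi\tau}}. \tag{2.1}$$

**2.3 Dendritic Trees.** Rinzel and Rall (1974) computed transients in idealized branched neurons, and Abbott, Farhi, and Gutmann (1991) represented the response of a general tree by a path integral. Agmon-Snir and Segev (1993) computed centroid delays in arbitrary passive trees. Zador, Agmon-Snir, and Segev (1995) used delay and log attenuation as two additive measures of electrotonic distance. These methods evaluate a given morphology. We know of no earlier determination of the largest peak, at a given time to peak, over all morphologies.

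**2.4 Heat Flows.** At a peak, the growth of the underlying heat flow exactly balances leakage. Our question is thus about the logarithmic time derivative of a heat flow at a point where the flow is small.

Hamilton (1993) bounded this derivative in terms of the logarithm of the solution on compact manifolds. Baudoin and Yang (2026, proof of lemma 4.5) obtained a bound of the form $t|\partial_t\log p_t(x,y)|\le\log(S_xS_y/p_t(x,y)^2)$, with normalizing factors $S_x,S_y$, in their study of Li–Yau inequalities on Dirichlet spaces. For diffusions with a curvature bound, Conforti and Tamanini (2021) expressed the derivative of the rescaled entropic cost through entropies and a Fisher information. Their formula is the continuous counterpart of the first-order estimate in theorem 1(i), which we regard as a preliminary. Sağlam (2018) proved inequalities in the opposite direction for symmetric nonnegative matrices.

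These estimates concern the leading term of the logarithm, which corresponds to the exponent in equation 2.1. Our contribution is to find the next two terms, which correspond to the power of $\tau$ and the constant, uniformly over all networks.

## 3 Passive Compartmental Networks

Let $V_i$ be the potential of compartment $i\in\{1,\dots,n\}$, $c_i$ its capacitance, and $\mu_i$ its membrane conductance. Let $k_{ij}$ be the coupling conductance between compartments $i$ and $j$. A unit charge is injected at time 0 with distribution $p$, and the potential is recorded with weights $q$:

$$c_i\frac{dV_i}{dt}=\sum_{j\ne i}k_{ij}(V_j-V_i)-\mu_iV_i,\qquad c_iV_i(0)=p_i,\qquad K(t)=\sum_iq_iV_i(t). \tag{3.1}$$

Our standing assumptions are these:

H1: $c_i>0$ and $k_{ij}=k_{ji}\ge0$, and the graph of positive couplings is connected.

H2: $\mu_i\ge c_i$; that is, every membrane time constant is at most the unit of time.

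H3: The vectors $p$ and $q$ are nonnegative, and each has sum 1.

Write equation 3.1 as $\mathbf C\dot V=-\mathbf GV$ with $\mathbf C=\operatorname{diag}(c_i)$. The input resistance and input capacitance of $p$ are

$$R_p=p^T\mathbf G^{-1}p,\qquad C_p=(p^T\mathbf C^{-1}p)^{-1},$$

and likewise for $q$. For a single compartment, these have their usual meanings.

Shrinking all conductances and capacitances by a common factor makes $K$ arbitrarily large, so amplitude must be normalized. We use

$$a_R(t)=\frac{K(t)}{\sqrt{R_pR_q}},\qquad a_C(t)=K(t)\sqrt{C_pC_q}. \tag{3.2}$$

The first is the quantity in equation 2.1. The second is the geometric mean of the voltage gains $C_pK$ and $C_qK$ in the two directions.

Call a matrix *admissible* if it is symmetric, irreducible, and negative semidefinite, with nonnegative off-diagonal entries. If $L$ is admissible and $t>0$, then $e^{tL}$ has positive entries and norm at most 1. Its Perron–Frobenius eigenvector $h>0$ satisfies $Lh\le0$.

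By H1 and H2, $L=I-\mathbf C^{-1/2}\mathbf G\mathbf C^{-1/2}$ is admissible. Take $f$ and $g$ to be suitable positive multiples of $\mathbf C^{-1/2}p$ and $\mathbf C^{-1/2}q$. Then each amplitude in equation 3.2 equals $e^{-t}m(t)$, where

$$m(t)=\langle g,e^{tL}f\rangle,\qquad F(t)=-\log m(t). \tag{3.3}$$

For $a_R$ and $a_C$, respectively, the vectors satisfy

$$\langle f,(I-L)^{-1}f\rangle\le1,\qquad\langle g,(I-L)^{-1}g\rangle\le1, \tag{R}$$

$$\|f\|\le1,\qquad\|g\|\le1. \tag{C}$$

Norms are Euclidean. Condition C implies condition R. We set $\gamma=1$ when working under condition R and $\gamma=e/4$ when working under condition C. Note that $K'(\tau)\ge0$ if and only if $F'(\tau)\le-1$.

## 4 Performance of Passive Networks as Delay Lines

The response $K$ may have several peaks. The first theorem covers each of them, and every instant of a rising phase as well.

**Theorem 1.** *Assume H1 to H3, and let $\tau>0$ satisfy $K'(\tau)\ge0$. Then the following hold:*

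*i. Exponential loss: $a_C(\tau)\le e^{-2\tau}$. If $\tau\ge1$, then $a_R(\tau)\le e^{1-2\tau}$.*

*ii. Universal envelope: For every $\epsilon>0$, there is a $\tau_0$, depending only on $\epsilon$, such that if $\tau\ge\tau_0$, then*

$$a_R(\tau)\le(1+\epsilon)\sqrt{\frac e{\pi\tau}}\;e^{-2\tau},\qquad a_C(\tau)\le(1+\epsilon)\,\frac e4\sqrt{\frac e{\pi\tau}}\;e^{-2\tau}.$$

**Theorem 2.** *For every $\epsilon>0$ and all sufficiently large $\tau$, there are two unbranched chains satisfying H1 to H3, with $\mu_i=c_i$ and with $p,q$ concentrated at the two ends, whose responses have their unique maximum at $\tau$ and satisfy the following:*

*iii. Matched ends: The first is a uniform chain with one large compartment at each end, and*

$$a_R(\tau)\ge(1-\epsilon)\sqrt{\frac e{\pi\tau}}\;e^{-2\tau}.$$

*iv. Neck and head: The second is a uniform chain joined at each end, through an additional resistance, to a large compartment. It has $C_p=C_q$ and*

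$$a_C(\tau)\ge(1-\epsilon)\,\frac e4\sqrt{\frac e{\pi\tau}}\;e^{-2\tau}.$$

Together, the theorems show that the supremum of $a_R(\tau)$ over all networks that peak at $\tau$ is asymptotic to $e\cdot a_{\rm cable}(\tau)$. Because $\tau_0$ does not depend on $n$, the bound holds for every discretization of a dendritic tree, however fine. Appendix A shows that symmetry of the coupling cannot be dropped.

The generator of a finite irreducible reversible Markov chain is admissible after symmetrization. The next statement therefore applies to all such chains, without any curvature or volume assumption.

**Corollary 1.** *For every $\epsilon>0$, there is an $F_0$ with the following property. If $L$ is admissible, $f$ and $g$ are nonnegative unit vectors, $t>0$, and $F(t)\ge F_0$, then*

$$\frac{t\,m'(t)}{m(t)}\le F(t)-\frac12\log F(t)+\frac32-\log(4\sqrt\pi)+\epsilon .$$

*The constant $\frac32-\log(4\sqrt\pi)$ cannot be lowered.*

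**4.1 Proof of Theorem 1.** The proof has two parts. Lemmas 1 and 2 show that a large late peak must be followed by the waveform of a uniform cable. Lemmas 3 and 4 limit the size of the response in any window of time. Lemma 5 applies this limit to a window just after the peak.

Throughout, $L$ is any admissible matrix, and $f,g$ are nonzero nonnegative vectors.

**Lemma 1.** *Concavity of the loss: Under condition C,*

$$t^2F''(t)+tF'(t)\le F(t),\qquad t>0. \tag{4.1}$$

*Consequently, $F(t)+tF'(t)$ is nonnegative, and $(F(t)+tF'(t))/t$ is nonincreasing.*

**Proof.** We use entropic interpolation, as in Conforti and Tamanini (2021). Step 3 is the quadratic estimate familiar from thermodynamic uncertainty relations (Barato & Seifert, 2015; Gingrich, Horowitz, Perunov, & England, 2016).

By continuity, it suffices to prove equation 4.1 for $f,g>0$. Fix $t$, and write $m,F,F',F''$ for the values at $t$. For $0\le s\le t$, put

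$$u=e^{sL}f,\qquad w=e^{(t-s)L}g,\qquad\rho_i=\frac{u_iw_i}m,\qquad J_{ij}=\frac{L_{ij}w_iu_j}m .$$

Then $\rho$ is a probability vector, and $\dot\rho_i=\sum_j(J_{ij}-J_{ji})$, where the dot denotes $d/ds$.

*Step 1: Entropy production.* Let

$$\Sigma(s)=\sum_{i<j,\ L_{ij}>0}(J_{ij}-J_{ji})\log\frac{J_{ij}}{J_{ji}} .$$

Differentiation gives

$$\frac d{ds}\sum_i\rho_i\log\frac{w_i}{u_i}=\Sigma(s)+2F'.$$

By Jensen's inequality, $\sum_i\rho_i\log(w_i/u_i)\le\log(\|w\|^2/m)\le F$. Exchanging $u$ and $w$ shows that the same sum is at least $-F$. Hence,

$$\int_0^t\Sigma(s)\,ds\le2F-2tF'. \tag{4.2}$$

*Step 2: Variance of the growth rate.* Put $r_i=(Lu)_i/u_i$. Its mean under $\rho$ is the constant $m'/m$. Let $Q(s)\ge0$ be its variance. We have

$$\rho_i\dot r_i=\sum_jJ_{ij}(r_j-r_i),\qquad\sum_{i,j}J_{ij}r_j=\frac{m''}m,\qquad\sum_{i,j}J_{ij}r_i=\sum_i\rho_ir_i^2 .$$

It follows that

$$\dot Q=-\sum_{i,j}J_{ij}(r_j-r_i)^2,\qquad\sum_{i,j}J_{ij}(r_j-r_i)=-F''-Q. \tag{4.3}$$

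*Step 3: Completing the square.* For $x,y>0$ and real $z$,

$$(x+y)z^2+2(x-y)z\ge-\frac{(x-y)^2}{x+y}\ge-\frac12(x-y)\log\frac xy .$$

Take $x=J_{ij}$, $y=J_{ji}$, and $z=s(r_j-r_i)$, and sum over the pairs $i<j$ with $L_{ij}>0$. By equation 4.3,

$$-\frac d{ds}(s^2Q)-2sF''\ge-\frac12\Sigma(s).$$

Integrating over $[0,t]$ and using equation 4.2 yields $t^2F''+t^2Q(t)\le F-tF'$. This proves equation 4.1.

Equation 4.1 says that $(F+tF')/t$ has nonpositive derivative. If $F+tF'=(tF)'$ were negative at some time, then $tF$ would tend to $-\infty$. This is impossible, since $m\le1$. ∎

**Lemma 2.** *Waveform after a peak: Assume condition R, and define $\Delta(t)=F(t)+(t-1)F'(t)$. Then $F(1)\ge0$, and $\Delta(t)\ge0$ for $t>1$. Suppose also that $\tau>1$ and $F'(\tau)=-1$. For $\tau\le t\le2\tau-1$, put $\delta=\Delta(\tau)(t-\tau)/(\tau-1)$. Then*

$$\left|F(t)-\frac{(\tau-1)^2}{t-1}-\Delta(\tau)\right|\le\delta,\qquad-(t-1)F'(t)\ge\frac{(\tau-1)^2}{t-1}-2\delta. \tag{4.4}$$

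**Proof.** Since $e^{-\nu}\le(1+\nu)^{-1}$ for $\nu\ge0$, the vectors $e^{L/2}f$ and $e^{L/2}g$ satisfy condition C. Their heat flow is $s\mapsto m(s+1)$. Thus $F(1)\ge0$. By lemma 1, $\Delta(t)\ge0$, and $\Delta(t)/(t-1)$ is nonincreasing.

On the stated interval, we therefore have

$$0\le\Delta(t)\le\Delta(\tau)+\delta\le2\Delta(\tau).$$

Since $((t-1)F)'=\Delta$ and $F(\tau)=\tau-1+\Delta(\tau)$,

$$F(t)=\frac{(\tau-1)^2}{t-1}+\Delta(\tau)+\frac1{t-1}\int_\tau^t[\Delta(s)-\Delta(\tau)]\,ds .$$

The integrand has modulus at most $\Delta(\tau)$, which gives the first estimate. The second follows from $-(t-1)F'=F-\Delta$. ∎

We next construct a function of two variables to be followed along a forward and a backward flow. The general device is the Bellman function method for semigroups (see Carbonaro & Dragičević, 2017). The particular function below is what produces the sharp constants.

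Fix $\ell'\ge0$. For $u,w>0$, let $\zeta=\zeta(u,w)$ be the point of $[-\ell',\ell']$ nearest to $\log(w/u)$. Define

$$A=e^\zeta u+(1-\zeta)w,\qquad B=(1+\zeta)u+e^{-\zeta}w,\qquad H=\tfrac12e^\zeta u^2-\tfrac12e^{-\zeta}w^2-\zeta uw .$$

Functions of vectors are evaluated componentwise.

**Lemma 3.** *Monotone test field: The function $H$ is continuously differentiable, with $H_u=A-w$ and $H_w=u-B$. For all positive vectors $U$ and $W$,*

$$\langle A(U,W),LU\rangle+\langle B(U,W),LW\rangle\le0. \tag{4.5}$$

**Proof.** The partial derivatives of the three expressions with respect to $\zeta$ are

$$e^\zeta u-w,\qquad u-e^{-\zeta}w,\qquad\tfrac12(e^{\zeta/2}u-e^{-\zeta/2}w)^2 .$$

They vanish where $\zeta=\log(w/u)$, and elsewhere $\zeta$ is locally constant. So $A$, $B$, and $H$ are continuously differentiable, and we may differentiate them as if $\zeta$ were constant. This gives the formulas for $H_u$ and $H_w$.

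It also shows that the Jacobian of $(A,B)$ has symmetric part

$$\begin{pmatrix}e^\zeta&1\\1&e^{-\zeta}\end{pmatrix},$$

which is positive semidefinite. Hence, $(A,B)$ is a monotone map on the open quadrant. It is homogeneous of degree 1, and $uA+wB\ge0$.

For any vectors $x,y$ and the eigenvector $h$ of section 3,

$$-\langle x,Ly\rangle=\sum_{i<j}L_{ij}h_ih_j\Big(\frac{x_i}{h_i}-\frac{x_j}{h_j}\Big)\Big(\frac{y_i}{h_i}-\frac{y_j}{h_j}\Big)-\sum_i\frac{(Lh)_i}{h_i}x_iy_i .$$

Apply this identity to $(A(U,W),U)$ and to $(B(U,W),W)$, and add. Each pair $i<j$ contributes a nonnegative amount, by homogeneity and monotonicity. The remaining terms are nonnegative because $Lh\le0$ and $uA+wB\ge0$. ∎

**Lemma 4.** *Limited response in a time window: Assume condition R or C, with the corresponding $\gamma$. Let $0<\lambda\le1$ and $\ell\ge1$. Let $\phi,\psi$ be nonnegative functions of norm 1 in $L^2(\mathbb R)$, and put $\omega(t)=\int\phi(s)\psi(s+t)\,ds$. Then*

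$$\int_0^\infty\omega(t)\,e^{-\lambda t-F(t)}\,[\lambda t-tF'(t)-\ell]\,dt\le\frac{\gamma e^{-\ell}}\lambda. \tag{4.6}$$

**Proof.** Put

$$M_0=\int_0^\infty\omega e^{-\lambda t}m\,dt,\qquad M_1=\int_0^\infty t\,\omega e^{-\lambda t}(m'+\lambda m)\,dt .$$

The left side of equation 4.6 is $M_1-\ell M_0$. It depends continuously on $(\phi,\psi)\in L^2\times L^2$, since $\omega$ does so in the supremum norm. We may therefore assume that $\phi$ and $\psi$ are continuous, strictly positive, and zero at infinity.

*Step 1: Forward and backward responses.* Define

$$U(s)=\int_0^\infty\phi(s-t)e^{t(L-\lambda)}f\,dt,\qquad W(s)=\int_0^\infty\psi(s+t)e^{t(L-\lambda)}g\,dt .$$

These vectors are positive and square integrable in $s$, and they tend to zero as $s\to\pm\infty$. They solve

$$\dot U=(L-\lambda)U+\phi f,\qquad-\dot W=(L-\lambda)W+\psi g .$$

By Fubini's theorem, with integrals over $s\in\mathbb R$,

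$$\int\phi\langle f,W\rangle=\int\psi\langle g,U\rangle=M_0,\qquad\int\langle W,(L+\lambda)U\rangle=M_1. \tag{4.7}$$

*Step 2: A differential inequality.* Fix $\ell'\ge0$, and put $\eta=e^{-\ell'}$. By lemma 3,

$$\begin{aligned}\frac d{ds}\sum_iH(U_i,W_i)&=\langle A-W,(L-\lambda)U+\phi f\rangle+\langle B-U,(L-\lambda)W+\psi g\rangle\\&\le-2\langle W,LU\rangle-\lambda\sum_i(e^{\zeta_i}U_i^2+e^{-\zeta_i}W_i^2)\\&\qquad+\phi\langle f,A-W\rangle+\psi\langle g,B-U\rangle .\end{aligned}$$

Let $\hat U=(\eta U-W)_+$ and $\hat W=(\eta W-U)_+$. Checking the three cases in the definition of $\zeta$ gives

$$e^{\zeta_i}U_i^2+e^{-\zeta_i}W_i^2=2U_iW_i+\eta^{-1}(\hat U_i^2+\hat W_i^2).$$

Moreover, $\zeta$ minimizes both $e^zu-zw$ and $e^{-z}w+zu$ over $z\in[-\ell',\ell']$. Comparing with $z=-\ell'$ and $z=\ell'$, respectively, we get

$$A-W\le\eta U+\ell'W,\qquad B-U\le\eta W+\ell'U .$$

Now integrate over $\mathbb R$. There are no boundary terms, since $H=O(u^2+w^2)$. Using equation 4.7, we obtain

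$$2M_1-2\ell'M_0\le\int\Big[\eta\phi\langle f,U\rangle-\frac\lambda\eta\|\hat U\|^2\Big]+\int\Big[\eta\psi\langle g,W\rangle-\frac\lambda\eta\|\hat W\|^2\Big]. \tag{4.8}$$

*Step 3: Condition R.* Take $\ell'=\ell$, and discard the negative terms. The autocorrelation of $\phi$ is at most 1, and $\lambda+\nu\ge\lambda(1+\nu)$ for $\nu\ge0$. Therefore,

$$\int\phi\langle f,U\rangle\le\langle f,(\lambda-L)^{-1}f\rangle\le\frac1\lambda .$$

The same holds for $\psi$, $g$, and $W$. Equation 4.8 gives $M_1-\ell M_0\le e^{-\ell}/\lambda$.

*Step 4: Condition C.* Take $\ell'=\ell-1$. Since $\eta U\le W+\hat U$, the first integrand in equation 4.8 is at most

$$\phi\langle f,W\rangle+\phi\|\hat U\|-\frac\lambda\eta\|\hat U\|^2\le\phi\langle f,W\rangle+\frac{\eta\phi^2}{4\lambda}.$$

The first integral is thus at most $M_0+\eta/(4\lambda)$, and so is the second. Hence, $M_1-\ell M_0\le e^{1-\ell}/(4\lambda)$. ∎

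**Lemma 5.** *Height of a late peak: Assume condition R or C, with the corresponding $\gamma$, and let $F'(\tau)=-1$. Then, as $\tau\to\infty$,*

$$m(\tau)\le(1+o(1))\,\gamma\sqrt{\frac e{\pi\tau}}\;e^{-\tau}, \tag{4.9}$$

*where the $o(1)$ term is independent of $L$, $f$, and $g$.*

**Proof.** Write $\Delta=\Delta(\tau)\ge0$, so that $m(\tau)=e^{1-\Delta}e^{-\tau}$. If $\Delta>\log\tau$, equation 4.9 is immediate for large $\tau$. Assume that $\Delta\le\log\tau$.

Put $b=\tau^{3/4}$. Let $\phi$ and $\psi$ be $b^{-1/2}$ times the indicators of $[0,b]$ and $[\tau+b,\tau+2b]$. Then

$$\omega(t)=\Big(1-\frac{|t-\tau-b|}b\Big)_+ .$$

On the support $[\tau,\tau+2b]$, lemma 2 applies with $\delta=O(\tau^{-1/4}\log\tau)$. All $o(1)$ terms below are uniform on this interval and are bounded in terms of $\tau$ alone. Define

$$\lambda=\Big(\frac{\tau-1}{\tau-1+b}\Big)^2,\qquad\Lambda=2(\tau-1)\sqrt\lambda,\qquad y(t)=\frac{\lambda(t-\tau-b)^2}{t-1}.$$

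Then $\lambda\to1$, and

$$\lambda(t-1)+\frac{(\tau-1)^2}{t-1}=\Lambda+y(t).$$

The first estimate in equation 4.4 gives

$$\lambda t+F(t)=\Lambda+y(t)+1+\Delta+o(1). \tag{4.10}$$

Multiplying the second estimate by $t/(t-1)$ gives

$$-tF'(t)\ge\frac{(\tau-1)^2}{t-1}+\frac{(\tau-1)^2}{(t-1)^2}-o(1),$$

and hence

$$\lambda t-tF'(t)\ge\Lambda+y(t)+2-o(1). \tag{4.11}$$

Apply lemma 4 with $\ell=\Lambda+3/2$. By equations 4.10 and 4.11, the integrand is nonnegative for large $\tau$, and

$$(1-o(1))\,e^{-\Lambda-1-\Delta}\int\omega(t)e^{-y(t)}\Big(y(t)+\frac12\Big)dt\le\frac{\gamma e^{-\Lambda-3/2}}\lambda. \tag{4.12}$$

Substitute $t=\tau+b+z\sqrt\tau$. For fixed $z$, we have $\omega\to1$ and $y\to z^2$. By Fatou's lemma, the integral in equation 4.12 is at least

$$(1-o(1))\sqrt\tau\int_{-\infty}^\infty e^{-z^2}\Big(z^2+\frac12\Big)dz=(1-o(1))\sqrt{\pi\tau}.$$

Thus $e^{1-\Delta}\le(1+o(1))\gamma e^{1/2}/\sqrt{\pi\tau}$, which is equation 4.9. ∎

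We can now finish the proof of theorem 1. Put $\theta=-F'(\tau)\ge1$. Under condition C, lemma 1 gives $F(\tau)\ge\theta\tau\ge\tau$. Under condition R, lemma 2 gives $F(\tau)\ge\tau-1$ for $\tau\ge1$. Since the amplitude is $e^{-\tau-F(\tau)}$, part i follows.

For part ii, replace $L,f,g$ by $L/\theta,\ f/\sqrt\theta,\ g/\sqrt\theta$. Both conditions are preserved; for condition R, this follows from

$$\theta^{-1}(I-L/\theta)^{-1}=(\theta-L)^{-1}\le(I-L)^{-1}.$$

The new heat flow is $m(t/\theta)/\theta$. Its logarithmic derivative is 1 at $t=\theta\tau\ge\tau$. Lemma 5 gives

$$m(\tau)\le(1+o(1))\,\gamma\sqrt{\frac e{\pi\tau}}\;\sqrt\theta\,e^{-\theta\tau}.$$

Finally, $\sqrt\theta\,e^{-\theta\tau}\le e^{-\tau}$ when $\theta\ge1$ and $\tau\ge1/2$. This proves part ii. ∎

## 5 Proof of Theorem 2

Take $c=1$ for part iii and $c=2$ for part iv, and put $\varrho=(c-1)/2$. Consider a chain of $N+2$ compartments with $\mu_i=c_i$. The two end compartments have capacitance $c$, and the others have capacitance $X/N$. Every coupling has resistance $X/N$, except that the first and last have resistance $X/N+\varrho$. Inject at one end, and record at the other.

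Let $a$ denote $a_R$ if $c=1$ and $a_C$ if $c=2$, and let $\gamma$ be the corresponding constant.

*Step 1: The transfer function.* At Laplace variable $\lambda-1$, a compartment of capacitance $x$ and a resistance $r$ have transfer matrices

$$Y(x)=\begin{pmatrix}1&0\\x\lambda&1\end{pmatrix},\qquad Z(r)=\begin{pmatrix}1&r\\0&1\end{pmatrix}.$$

The matrix of the whole chain is

$$\mathcal M=Y(c)Z(\varrho)\,[Z(X/N)Y(X/N)]^NZ(X/N)\,Z(\varrho)Y(c).$$

We have $\int_0^\infty e^{-(\lambda-1)t}K(t)\,dt=1/\mathcal M_{21}(\lambda)$. By the symmetry of the chain, $R_p=R_q=\mathcal M_{11}(1)/\mathcal M_{21}(1)$.

Since $L$ is tridiagonal, Cramer's rule shows that $\mathcal M_{21}(\lambda)$ is a constant multiple of $\det(\lambda-L)$. Therefore,

$$\frac{\mathcal M_{21}(1+s)}{\mathcal M_{21}(1)}=\prod_j(1+\theta_js),\qquad0<\theta_j\le1. \tag{5.1}$$

It follows that $a(t)=S\varphi(t)$, where $S=\int_0^\infty a\,dt$ and $\varphi$ is the density of a sum of independent exponential variables with means $\theta_j$. Write

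$$\bar t=\sum_j\theta_j,\qquad\sigma^2=\sum_j\theta_j^2,\qquad\chi=\sigma^{-2}\sum_j\theta_j^3 .$$

*Step 2: Fine chains.* Put $z=\sqrt\lambda$. As $N\to\infty$, locally uniformly in $X$ and complex $\lambda$,

$$[Z(X/N)Y(X/N)]^N\to\begin{pmatrix}\cosh zX&z^{-1}\sinh zX\\z\sinh zX&\cosh zX\end{pmatrix}.$$

Our choice of $\varrho$ gives $1+c\varrho z^2\pm cz=(1\pm z)^c$. Multiplying the matrices, we find

$$\mathcal M_{21}\to P(\lambda):=\frac z2\left[(1+z)^{2c}e^{zX}-(1-z)^{2c}e^{-zX}\right]. \tag{5.2}$$

The second term represents echoes from the ends. It vanishes to order $2c$ at $\lambda=1$, which is the sense in which the ends are matched. At $\lambda=1$, the first three derivatives of $\log P$ are

$$\frac{X+1+c}2,\qquad-\frac X4+O(1),\qquad\frac{3X}8+O(1).$$

By equation 5.1, these are the limits of $\bar t$, $-\sigma^2$, and $2\chi\sigma^2$.

If $c=1$, then $P(1)=2e^X$ and $\mathcal M_{11}(1)\to e^X$. Thus $R_p\to1/2$ and $S\to e^{-X}$. If $c=2$, then $P(1)=8e^X$ and $C_p=C_q=2$, so $S\to e^{-X}/4$. In both cases, $S$ has the same limit as $\gamma e^{2-2\bar t}$.

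We can therefore choose $N=N(\tau)$ so large that, as $\tau\to\infty$, uniformly for $|X-2\tau|\le5$,

$$\bar t=\frac{X+1+c}2+o(1),\quad\sigma^2=\frac\tau2+O(1),\quad\chi=\frac34+o(1),\quad S=(1+o(1))\gamma e^{2-2\bar t}. \tag{5.3}$$

*Step 3: Placing the peak.* Put $d=\tau-\bar t$, which is bounded. By appendix B and equation 5.3,

$$\varphi(\tau)=\frac{1+o(1)}{\sqrt{\pi\tau}},\qquad\sqrt{2\pi}\,\sigma^3\varphi'(\tau)=-d-\frac34+o(1). \tag{5.4}$$

For large $\tau$, the derivative $\varphi'(\tau)$ is negative at $X=2\tau-5$ and positive at $X=2\tau+5$. It is continuous in $X$, so it vanishes at some intermediate value. For that value, $\bar t=\tau+3/4+o(1)$.

A convolution of exponential densities is log concave, so $\tau$ is a global maximum point of $\varphi$. It is the only one, because $\varphi$ is analytic on $(0,\infty)$ and not constant. Equations 5.3 and 5.4 now give

$$a(\tau)=S\varphi(\tau)=(1+o(1))\,\gamma\sqrt{\frac e{\pi\tau}}\;e^{-2\tau}.$$

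This proves theorem 2. ∎

**5.1 Proof of Corollary 1.** Write $F=F(t)$, $\kappa=tm'(t)/m(t)$, and $c_*=\frac32-\log(4\sqrt\pi)$. If $\kappa\le F-\log F$, the assertion is clear for large $F$. Otherwise, lemma 1 gives $F-\log F<\kappa\le F$, so $\log\kappa=\log F+o(1)$.

The heat flow of $(t/\kappa)L$ has value $m(t)$ and logarithmic derivative 1 at time $\kappa$. Lemma 5 under condition C gives

$$F\ge\kappa+\tfrac12\log\kappa-c_*-o(1),$$

which proves the inequality. The chains of part iv have $t=\kappa=\tau$ and $F=\tau+\frac12\log\tau-c_*+o(1)$. Hence, $c_*$ cannot be lowered. ∎

## 6 Conclusion

The formula that Wu et al. (2011) derived for one cable is, up to the factor $e$, the asymptotic envelope of all networks satisfying H1 to H3. At long delays, branching, tapering, and loops offer no asymptotic advantage over a uniform chain with suitable ends.

For PART-D, the loss assumption becomes a theorem about a whole class of pathways. Suppose that, at each value of its delay, a pathway is such a network, with membrane time constants at most $\tau_m$ and with $C_q\ge C_p$. Identify its delay $\tau$ with its time to peak. By part i of theorem 1, its voltage gain is at most $e^{-\alpha\tau}$, where

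$$\alpha=\frac2{\tau_m}.$$

A mismatching component, with delay $E$, is therefore suppressed at least by the factor $e^{-2E/\tau_m}$. Part iv of theorem 2 shows that no larger $\alpha$ is valid for the whole class. These statements bound the gain of delayed components. They do not assert that undelayed components are transmitted without loss.

Our sharp constants are asymptotic. At delays comparable to the membrane time constant, we have proved only the explicit bounds of part i, and the optimal geometry there remains unknown. Active and rectifying conductances also lie outside our assumptions.

## Appendix A: Signal Loss with One-Way Coupling

Fix $\nu>0$, and consider a chain in which each compartment is driven only by its predecessor:

$$\dot V_0=-(\nu+1)V_0,\qquad\dot V_i=\nu(V_{i-1}-V_i)-V_i,\quad1\le i\le N .$$

All capacitances are 1, and H2 holds, but the coupling is not symmetric. A unit charge in compartment 0 produces

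$$V_N(t)=\frac{(\nu t)^N}{N!}e^{-(\nu+1)t},$$

which peaks at $\tau=N/(\nu+1)$. By Stirling's formula, as $N\to\infty$,

$$V_N(\tau)\sim\frac{1}{\sqrt{2\pi N}}\exp\left[-(\nu+1)\log\Big(1+\frac1\nu\Big)\tau\right].$$

The coefficient of $\tau$ tends to 1 as $\nu\to\infty$. Without symmetry, the loss exponent can thus be arbitrarily close to that of leakage alone.

## Appendix B: Details of the Peak Location

We use the notation of section 5. We claim that as $\sigma\to\infty$, uniformly for bounded $d$ and all $\theta_j\in(0,1]$,

$$\sqrt{2\pi}\,\sigma\varphi(\bar t+d)=1+o(1),\qquad\sqrt{2\pi}\,\sigma^3\varphi'(\bar t+d)=-(d+\chi)+o(1). \tag{B.1}$$

This is a case of the classical Edgeworth expansion (Feller, 1971, chap. 16). We give the proof in order to verify the uniformity. Put

$$r(\xi)=\prod_j(1+\theta_j^2\xi^2)^{-1/2},\qquad\Theta(\xi)=d\,\xi+\sum_j(\theta_j\xi-\arctan\theta_j\xi).$$

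Fourier inversion gives

$$\varphi(\bar t+d)=\frac1{2\pi}\int r\cos\Theta\,d\xi,\qquad\varphi'(\bar t+d)=-\frac1{2\pi}\int\xi\,r\sin\Theta\,d\xi .$$

Substitute $\xi=x/\sigma$. Since $1+\theta_j^2\xi^2\ge(1+\xi^2)^{\theta_j^2}$, we have, for $\sigma^2\ge8$,

$$r\le(1+x^2/\sigma^2)^{-\sigma^2/2}\le(1+x^2/8)^{-4},\qquad|\sigma\Theta|\le|d|\,|x|+|x|^3/3 .$$

For fixed $x$, Taylor's formula gives

$$r=e^{-x^2/2}+O(\sigma^{-2}),\qquad\sigma\Theta=d\,x+\chi x^3/3+O(\sigma^{-2}).$$

Dominated convergence applies to both rescaled integrals, uniformly in the parameters. The second and fourth moments of the standard normal distribution are 1 and 3, and equation B.1 follows.
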